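\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ta}{\tau_\alpha}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{A finite-dimensional proof of the mean field limit\\ for noisy firing-rate networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider fully connected networks of firing-rate neurons, divided into $P$ populations, with linear intrinsic dynamics, bounded Lipschitz sigmoids, additive noise and independent initial conditions. Touboul, Hermann and Faugeras stated that the mean field equations of these networks are well posed, that chaos propagates, and that the error for $N$ neurons is of order $N^{-1/2}$, both for trajectories on bounded intervals and uniformly in time. We give a short proof of all these assertions except the uniformity in time, which we show to be false in general. Each neuron is exactly an independent Ornstein--Uhlenbeck process plus a shift common to its population, and the shifts solve an ordinary differential equation in $\R^P$. The proof therefore needs only the Cauchy--Lipschitz theorem, the variance of a sample mean and one scalar differential inequality. It also yields uniformity in time under an explicit weak coupling condition. For constant inputs, constant positive noise and $C^1$ sigmoids we go further. Uniformity for all Gaussian initial laws requires a globally attracting equilibrium of the limiting rate equation, and uniformity holds for each square integrable initial law if such an equilibrium exists and is linearly stable.
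\end{abstract}

\noindent{\small\textbf{AMS subject classifications.} 60K35, 60H10, 60B10, 34D10, 92B20}

\section*{Introduction}

A cortical population contains a great many neurons, each of them noisy, and yet its activity is often well described by a few deterministic variables. Rate equations for such variables go back to Wilson and Cowan and to Amari \cite{WC,Amari}. Deriving them from a stochastic network shows how microscopic noise enters the macroscopic description, and for how long that description can be trusted. Touboul, Hermann and Faugeras \cite{THF} addressed this question for firing-rate neurons with linear intrinsic dynamics. Their study of noise-induced transitions starts from a limit theorem, \cite[Theorem 1.1]{THF}, which is the subject of this article.

The usual route to such a theorem is that of McKean and Sznitman \cite{McKean,Sznitman}, reviewed in \cite{CD} and followed in \cite{THF}. One first constructs the limit process as a fixed point in a space of processes or of probability measures. One then drives independent copies of it with the noise of the network, and estimates the distance between the two systems.

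Another route, due to Tanaka \cite{Tanaka} and developed by Coghi, Deuschel, Friz and Maurelli \cite{CDFM}, treats additive noise path by path. The network and its limit become two instances of one equation, and convergence follows from continuity with respect to the law of the inputs. This continuity comes from a contraction principle with parameters, in a Wasserstein space of measures on paths. These two arguments are the simplest we know for the theorem in question.

Long times raise a different problem. Estimates that are uniform in time require some stability of the limit equation, see e.g.\ \cite{DT}. They are known to break down when that equation has several stationary states while the finite system has only one \cite{BBJS,JLB,CC}.

Here we use the fact that, once the uncoupled dynamics is subtracted, the network and its limit each have only $P$ real unknowns. The network becomes an ordinary differential equation (ODE) whose vector field is built from sample means, and the limit becomes the ODE whose vector field is the corresponding expectation. Treating additive noise pathwise is the idea of \cite{Tanaka,CDFM}, and we split the error into a Lipschitz part and a fluctuation as in \cite{Sznitman}. The variation of constants formula behind the reduction appears in \cite{THF}, in the coupling estimate and in the proof that the limit is Gaussian. A related finite-dimensional closure is known for multi-class Hawkes processes \cite{DL}. Our contribution is to perform the reduction first, for both systems. No fixed point on processes or measures is then needed, and one pathwise inequality gives all the estimates.

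One clause of \cite[Theorem 1.1]{THF} cannot be proved as stated. It asserts an error bound whose constant is independent of the time horizon, for arbitrary synaptic weights, and it fails in the one-population example of \cite{THF}. We prove every other clause with no restriction on the weights, and we prove this one under explicit conditions.

Section~\ref{sec:model} contains the model, the theorem and its whole proof. Section~\ref{sec:long}, which that proof does not use, treats constant inputs and constant positive noise. It gives the counterexample, then a necessary and a sufficient condition for uniformity that differ only by linear stability. We apply them to examples from \cite{THF} in section~\ref{sec:examples}, and compare the proofs in section~\ref{sec:discussion}.

\section{Model and mean field limit}\label{sec:model}

The network has $N$ neurons in $P$ populations. Latin indices denote neurons and Greek indices populations. Neuron $i$ belongs to population $p(i)$, and population $\alpha$ has $N_\alpha\geq1$ neurons, with $N_\alpha/N\to\delta_\alpha>0$. For $p(i)=\alpha$, the membrane potential satisfies
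\begin{equation}\label{eq:net}
dV^i_t=\Big(-\frac{V^i_t}{\ta}+I_\alpha(t)+\sum_{\beta=1}^P\frac{J_{\alpha\beta}}{N_\beta}\sum_{j:\,p(j)=\beta}S_\beta(V^j_t)\Big)dt+\lambda_\alpha(t)\,dB^i_t .
\end{equation}
Here $\ta>0$, the weights $J_{\alpha\beta}$ are real, and the sigmoids $S_\beta:\R\to[0,1]$ are nondecreasing and $L$-Lipschitz. The functions $I_\alpha$ and $\lambda_\alpha$ are deterministic, with $I_\alpha$ and $\lambda_\alpha^2$ locally integrable. The Brownian motions $B^i$ and the initial conditions $V^i_0$ are all independent. The law of $V^i_0$ is square integrable and depends only on $p(i)$.

The mean field equations, with the same initial laws and independent data $\bar V_0^\alpha$, $B^\alpha$, are
\begin{equation}\label{eq:mf}
d\bar V^\alpha_t=\Big(-\frac{\bar V^\alpha_t}{\ta}+I_\alpha(t)+\sum_{\beta=1}^PJ_{\alpha\beta}\,\E\big[S_\beta(\bar V^\beta_t)\big]\Big)dt+\lambda_\alpha(t)\,dB^\alpha_t .
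\end{equation}
We write $|\cdot|$ for the maximum norm on $\R^P$ and $\|\cdot\|$ for the associated matrix norm, so that $\|J\|=\max_\alpha\sum_\beta|J_{\alpha\beta}|$. We set
\[
\tau=\max_\alpha\ta,\qquad K=L\|J\|,\qquad \kappa=K-\frac1\tau,\qquad
c=\sup_N\ \frac12\sum_{\beta=1}^P\max_\alpha|J_{\alpha\beta}|\sqrt{\frac N{N_\beta}} .
\]
The constant $c$ is finite because every $\delta_\beta$ is positive.

\begin{theorem}\label{thm:main}
Under the above assumptions, the following statements hold for every $T>0$.
\begin{enumerate}
\item There are independent processes $\bar V^1,\dots,\bar V^N$, not depending on $T$, with $\bar V^i$ distributed as the component $p(i)$ of the solution of \eqref{eq:mf}, such that
\begin{equation}\label{eq:path}
\E\Big[\sup_{0\le t\le T}\max_i|V^i_t-\bar V^i_t|\Big]\le\frac{c\,Te^{KT}}{\sqrt N}.
\end{equation}
If moreover $K\tau<1$, then
\begin{equation}\label{eq:unif}
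\sup_{t\ge0}\E\Big[\max_i|V^i_t-\bar V^i_t|\Big]\le\frac{C}{\sqrt N},
\end{equation}
with $C=c\tau/(1-K\tau)$.
\item Equation \eqref{eq:mf} has a solution, which is unique pathwise and in law, and $\E[\sup_{t\le T}|\bar V^\alpha_t|^2]<\infty$.
\item Chaos propagates. For distinct neurons $i_1,\dots,i_k$ in fixed populations $\alpha_1,\dots,\alpha_k$, the law of $(V^{i_1},\dots,V^{i_k})$ on $C([0,T],\R^k)$ converges weakly to $\nu_{\alpha_1}\otimes\dots\otimes\nu_{\alpha_k}$, where $\nu_\alpha$ is the law of $\bar V^\alpha$.
\end{enumerate}
\end{theorem}

This contains \cite[Theorem 1.1]{THF}, apart from the condition $K\tau<1$ in the uniform estimate. If the constant in that estimate is allowed to depend on $T$, the estimate follows from \eqref{eq:path} with no condition. But it is used for all $t\geq0$ in \cite[equation (1.8)]{THF}, and in that sense a condition is unavoidable (Proposition~\ref{pro:counter}).

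\begin{proof}
\emph{Reduction to $\R^P$.} For $p(i)=\alpha$, let
\[
X^i_t=e^{-t/\ta}V^i_0+\int_0^te^{-(t-s)/\ta}\big(I_\alpha(s)\,ds+\lambda_\alpha(s)\,dB^i_s\big)
\]
be the solution of \eqref{eq:net} for $J=0$, and define $X^\alpha$ in the same way from $(\bar V^\alpha_0,B^\alpha)$. The $X^i$ are continuous and independent, and $X^i$ has the law of $X^\alpha$. For $x\in\R^P$, put
\[
H^N_\alpha(t,x)=\sum_\beta\frac{J_{\alpha\beta}}{N_\beta}\sum_{j:\,p(j)=\beta}S_\beta(X^j_t+x_\beta),
\qquad
H_\alpha(t,x)=\sum_\beta J_{\alpha\beta}\,\E\big[S_\beta(X^\beta_t+x_\beta)\big].
\]
Both fields are continuous, and $K$-Lipschitz in $x$. By the Cauchy--Lipschitz theorem, the ODEs
\begin{equation}\label{eq:ode}
\dot m^N_\alpha=-\frac{m^N_\alpha}{\ta}+H^N_\alpha(t,m^N),\qquad
\dot m_\alpha=-\frac{m_\alpha}{\ta}+H_\alpha(t,m),\qquad m^N(0)=m(0)=0,
\end{equation}
have unique global solutions. The first is solved path by path and is adapted, and the second is deterministic.

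By variation of constants, \eqref{eq:net} is equivalent to
\[
V^i_t-X^i_t=\int_0^te^{-(t-s)/\ta}\sum_\beta\frac{J_{\alpha\beta}}{N_\beta}\sum_{j:\,p(j)=\beta}S_\beta(V^j_s)\,ds .
\]
The right-hand side depends on $i$ only through $\alpha=p(i)$. Hence any solution has the form $V^i=X^i+x_{p(i)}$ for a path $x$ in $\R^P$, and a process of this form is a solution exactly when $x$ solves the first ODE. Likewise, \eqref{eq:mf} is equivalent to
\[
\bar V^\alpha_t-X^\alpha_t=\int_0^te^{-(t-s)/\ta}\sum_\beta J_{\alpha\beta}\,\E\big[S_\beta(\bar V^\beta_s)\big]\,ds .
\]
Now the right-hand side is deterministic, and $X^\alpha+x_\alpha$ with $x$ deterministic is a solution exactly when $x$ solves the second ODE. The two systems therefore have the unique solutions
\begin{equation}\label{eq:rep}
V^i=X^i+m^N_{p(i)},\qquad \bar V^\alpha=X^\alpha+m_\alpha .
\end{equation}
This proves (ii), since the initial laws determine the laws of the $X^\alpha$ and hence $m$, and $\E[\sup_{t\le T}|X^\alpha_t|^2]<\infty$ by Doob's inequality.

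\emph{Comparison of the two ODEs.} The processes $\bar V^i=X^i+m_{p(i)}$ are independent, have the required laws, and satisfy $\max_i|V^i_t-\bar V^i_t|=|m^N(t)-m(t)|$. Let
\[
\xi(t)=\big|H^N(t,m(t))-H(t,m(t))\big| .
\]
Since $m$ is deterministic, the variables $S_\beta(X^j_t+m_\beta(t))$ with $p(j)=\beta$ are i.i.d.\ with values in $[0,1]$. Their average has standard deviation at most $1/(2\sqrt{N_\beta})$, so that
\begin{equation}\label{eq:lln}
\E[\xi(t)]\le c/\sqrt N\qquad\text{for all }t\geq 0.
\end{equation}
Subtracting the equations \eqref{eq:ode} and using the Lipschitz bound on $H^N$ gives
\[
|m^N(t)-m(t)|\le u(t):=\int_0^te^{-(t-s)/\tau}\big(K|m^N(s)-m(s)|+\xi(s)\big)\,ds .
\]
Then $u(0)=0$ and $\dot u=-u/\tau+K|m^N-m|+\xi\le\kappa u+\xi$, whence
\begin{equation}\label{eq:key}
\max_i|V^i_t-\bar V^i_t|\le\int_0^te^{\kappa(t-s)}\,\xi(s)\,ds .
\end{equation}
For $t\le T$ the right-hand side is at most $e^{KT}\int_0^T\xi(s)\,ds$, and \eqref{eq:lln} gives \eqref{eq:path}. If $K\tau<1$, then $\kappa<0$ and its expectation is at most $c/(|\kappa|\sqrt N)$, which is \eqref{eq:unif}. Finally, $(\bar V^{i_1},\dots,\bar V^{i_k})$ has exactly the product law of (iii), and by \eqref{eq:path} its uniform distance to $(V^{i_1},\dots,V^{i_k})$ tends to zero in probability. This proves (iii).
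\end{proof}

\begin{remark}\leavevmode
\begin{itemize}
\item For Gaussian initial laws, \eqref{eq:rep} shows at once that the limit is a Gaussian process, as found in \cite[Proposition 1.2]{THF}.
\item The argument of \cite{THF} for uniformity passes from an inequality of the form $M_t\le a+K\int_0^te^{-(t-s)/\tau}M_s\,ds$, with $a>0$, to $M_t\le ae^{K\tau}$. Gronwall's lemma does not give this, because the kernel depends on $t$. The function $M_t=a\,(1+K\int_0^te^{\kappa s}ds)$ achieves equality in the first relation and is unbounded when $K\tau\ge1$.
\end{itemize}
\end{remark}

\section{Long-time phenomena}\label{sec:long}

We now ask when \eqref{eq:unif} holds beyond weak coupling. Throughout this section, \emph{the inputs $I_\alpha$ and the noise levels $\lambda_\alpha>0$ are constant, and the sigmoids are $C^1$}.

Let $G_\beta$ be a centered Gaussian variable of variance $v_\beta=\tau_\beta\lambda_\beta^2/2$, and let $f_\beta(y)=\E[S_\beta(y+G_\beta)]$. If the initial laws are $\mathcal N(\mu_\alpha(0),v_\alpha)$, then by \eqref{eq:rep} the variable $\bar V^\alpha_t$ is Gaussian of variance $v_\alpha$ at all times. Taking expectations in \eqref{eq:mf}, its mean solves the rate equation of \cite{THF},
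\begin{equation}\label{eq:rate}
\dot\mu_\alpha=-\frac{\mu_\alpha}{\ta}+I_\alpha+\sum_{\beta=1}^PJ_{\alpha\beta}f_\beta(\mu_\beta).
\end{equation}

For the negative results only, we use a standard ergodic theorem, in the form given by Eberle \cite[Corollaries 2 and 3]{Eberle}. Let $b:\R^n\to\R^n$ be $C^1$ and globally Lipschitz. Assume that, for some $a,r>0$,
\[
(y-z)\cdot(b(y)-b(z))\le-a|y-z|_2^2\qquad\text{whenever }|y-z|_2\ge r,
\]
where $|\cdot|_2$ is the Euclidean norm. Then $dY=b(Y)\,dt+dB$ has a unique invariant law with finite first moment. For every integrable initial law, the law of $Y_t$ converges to it in the Wasserstein distance $W_1$, and in particular the means converge.

For fixed $N$ this applies to $Y^i=V^i/\lambda_{p(i)}$, whose drift is $-Y^i/\tau_{p(i)}$ plus a bounded, Lipschitz, $C^1$ term. Since the neurons of a population are exchangeable, there is $\ell^N\in\R^P$, \emph{independent of the initial laws}, such that
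\begin{equation}\label{eq:forget}
\lim_{t\to\infty}\E[V^i_t]=\ell^N_{p(i)}.
\end{equation}

\subsection{Bistability can destroy uniform convergence}

The finite network thus forgets its initial condition, whereas \eqref{eq:rate} may not. This is the known obstruction recalled in the introduction. We apply it to the example of \cite[section 2.1]{THF}:
\begin{equation}\label{eq:example}
P=1,\qquad\tau=1,\qquad S(y)=\Phi(gy),\qquad I=-J/2,\qquad g,J,\lambda>0,
\end{equation}
where $\Phi$ is the standard normal distribution function. We write $\hat g=g/\sqrt{1+g^2\lambda^2/2}$.

\begin{proposition}\label{pro:counter}
In the network \eqref{eq:example}, assume $J\hat g>\sqrt{2\pi}$. There is $\mu_*>0$ with the following property. For the initial law $\mathcal N(\mu_*,\lambda^2/2)$, for every $N$, and for every process $\bar V^i$ distributed as the solution of \eqref{eq:mf}, however it is coupled to the network,
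\[
\liminf_{t\to\infty}\E\big[|V^i_t-\bar V^i_t|\big]\ge\mu_* .
\]
\end{proposition}

\begin{proof}
If $Z$ is standard normal and independent of $G$, then $f(y)=\mathbb P(Z-gG\le gy)=\Phi(\hat gy)$. Equation \eqref{eq:rate} therefore reads
\begin{equation}\label{eq:scalar}
\dot\mu=-\mu+J\big(\Phi(\hat g\mu)-\tfrac12\big).
\end{equation}
The right-hand side vanishes at $0$ with positive slope and is negative at $J/2$, so it has a zero $\mu_*>0$. With the stated initial law, $\E[\bar V^i_t]=\mu_*$ for all $t$.

The drift of the network is odd, so $-V$ solves the same equations with the Brownian motions $-B^i$. By \eqref{eq:forget}, $\ell^N=-\ell^N$, that is $\E[V^i_t]\to0$. Hence $\E[|V^i_t-\bar V^i_t|]\ge|\E[V^i_t]-\mu_*|\to\mu_*$.
\end{proof}

The values $J=1$, $\lambda=0.4$, $g=5$ are an instance, with $\hat g=5/\sqrt3$. To meet the requirement $\delta_\alpha<1$ made in \cite[section 1]{THF}, take two uncoupled copies of this population.

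\subsection{A globally stable equilibrium can restore it}

The next result relates uniform convergence to the phase portrait of \eqref{eq:rate}. We call an equilibrium \emph{globally attracting} if every solution converges to it, and \emph{linearly stable} if all the eigenvalues of its Jacobian matrix have negative real part.

\begin{proposition}\label{pro:criterion}
Assume constant inputs, constant positive noise levels and $C^1$ sigmoids.
\begin{enumerate}
\item Take the initial laws $\mathcal N(\mu_\alpha(0),v_\alpha)$, and suppose that $\max_i\sup_{t\ge0}\E[|V^i_t-\bar V^i_t|]\to0$ as $N\to\infty$, for some processes $\bar V^i$ with the mean field laws. Then $\mu(t)$ converges as $t\to\infty$. If this uniform convergence holds for every $\mu(0)\in\R^P$, then \eqref{eq:rate} has a globally attracting equilibrium.
\item Suppose that \eqref{eq:rate} has a globally attracting, linearly stable equilibrium. Then, for any square integrable initial laws, \eqref{eq:unif} holds with a constant $C$ that depends on these laws and on the parameters, but not on $N$.
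\end{enumerate}
\end{proposition}

For part (ii) we compare the same two ODEs, using the stability of the second one. Let $\varphi_{s,t}(x)$ be the value at time $t$ of the solution of the second ODE in \eqref{eq:ode} started from $x$ at time $s$. This flow is $C^1$ in $(s,t,x)$, because $H$ and $D_xH$ are continuous. Put $R=\tau\|J\|$ and $Q=[-R,R]^P$. Since $|H|$ and $|H^N|$ are at most $\|J\|$, variation of constants shows that $Q$ is forward invariant for both ODEs.

\begin{lemma}\label{lem:flow}
Under the assumptions of Proposition~\ref{pro:criterion}(ii), there are $A,\gamma>0$ such that $\|D\varphi_{s,t}(x)\|\le Ae^{-\gamma(t-s)}$ for all $x\in Q$ and $0\le s\le t$.
\end{lemma}

This fact about ODEs is proved in Appendix~\ref{app:flow}.

\begin{proof}[Proof of Proposition~\ref{pro:criterion}]
(i) By \eqref{eq:forget} and the hypothesis, $\eta_N=\limsup_{t\to\infty}|\mu(t)-\ell^N|$ tends to $0$. Since $|\ell^N-\ell^{N'}|\le\eta_N+\eta_{N'}$, the sequence $\ell^N$ has a limit $\ell$, and $\mu(t)\to\ell$. The point $\ell$ does not depend on $\mu(0)$. It is an equilibrium, being the limit of a solution of an autonomous ODE.

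(ii) The path $s\mapsto\varphi_{s,t}(m^N(s))$ joins $m(t)$ to $m^N(t)$. Integrating its derivative gives Alekseev's formula \cite{Alekseev} (see \cite{DMS} for stochastic versions and their use for interacting diffusions):
\begin{equation}\label{eq:alekseev}
m^N(t)-m(t)=\int_0^tD\varphi_{s,t}(m^N(s))\,(H^N-H)(s,m^N(s))\,ds .
\end{equation}
The fluctuation is now evaluated at a random point of $Q$, so we bound its supremum. Fix $s$ and let
\[
Z_\beta(y)=\frac1{N_\beta}\sum_{j:\,p(j)=\beta}S_\beta(X^j_s+y)-\E\big[S_\beta(X^\beta_s+y)\big].
\]
Then $\sup_{|y|\le R}|Z_\beta(y)|\le|Z_\beta(0)|+\int_{-R}^R|Z'_\beta(y)|\,dy$. Here $Z_\beta(0)$ and $Z'_\beta(y)$ are centered averages of i.i.d.\ variables with values in $[0,1]$ and $[0,L]$ respectively. As for \eqref{eq:lln}, we obtain
\[
\E\Big[\sup_{x\in Q}|(H^N-H)(s,x)|\Big]\le\frac{(1+2RL)\,c}{\sqrt N}.
\]
With \eqref{eq:alekseev} and Lemma~\ref{lem:flow}, this gives \eqref{eq:unif} for $C=A(1+2RL)c/\gamma$.
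\end{proof}

\section{Back to the noise-induced transitions}\label{sec:examples}

\subsection{One population}

Consider the network \eqref{eq:example}. If $J\hat g<\sqrt{2\pi}$, the slope of the right-hand side of \eqref{eq:scalar} is everywhere at most $-1+J\hat g/\sqrt{2\pi}<0$. The origin is then globally attracting and linearly stable, and \eqref{eq:unif} holds by Proposition~\ref{pro:criterion}. If $J\hat g>\sqrt{2\pi}$, it fails for the initial law of Proposition~\ref{pro:counter}. The boundary between the two cases is the pitchfork bifurcation of \cite[Proposition 2.1]{THF}. Since $\hat g<\sqrt2/\lambda$, a noise level $\lambda\ge J/\sqrt\pi$ ensures uniform convergence whatever the gain $g$.

In this example $K\tau=Jg/\sqrt{2\pi}$, and $\hat g\to g$ as $\lambda\to0$. Every value $K\tau>1$ thus occurs in a counterexample, so the threshold $1$ in Theorem~\ref{thm:main} cannot be raised.

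\subsection{Oscillations}

Suppose, under the assumptions of section~\ref{sec:long}, that \eqref{eq:rate} has a nonconstant periodic solution $\mu$, as in the two-population regimes described in \cite[sections 2.2 and 2.3]{THF}. By Proposition~\ref{pro:criterion}(i), convergence from the initial laws $\mathcal N(\mu_\alpha(0),v_\alpha)$ is not uniform in time, at any rate and for any coupling. The oscillations are nevertheless present in large networks: by \eqref{eq:path}, they are followed over any prescribed number of periods as $N\to\infty$.

\section{Discussion}\label{sec:discussion}

The proof of Theorem~\ref{thm:main} uses the classical synchronous coupling, but removes most of the work that accompanies it. The limit process is constructed by iteration on processes in \cite{THF}, and by a contraction on laws of paths in \cite{Sznitman,CDFM}. Here it is given by \eqref{eq:rep}, and the same step solves the network and yields both forms of uniqueness. The $N$ coupling errors are the $P$ coordinates of one differentiable path. The two second moment computations and the two Gronwall arguments of \cite{THF} are replaced by \eqref{eq:lln} and \eqref{eq:key}. No distance between empirical measures has to be estimated, so the rate $N^{-1/2}$ is simply that of a scalar sample mean.

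This economy comes from the structure of the model: the leak is linear, and all neurons of a population receive the same synaptic current. The methods of \cite{Sznitman,CDFM} also cover nonlinear intrinsic dynamics, which our reduction does not. Concerning long times, Proposition~\ref{pro:criterion} leaves undecided the case of a globally attracting equilibrium that is not linearly stable, such as $J\hat g=\sqrt{2\pi}$ in \eqref{eq:example}. When several stable states coexist, the natural substitute for \eqref{eq:unif} is confinement over exponentially long times, for which we refer to \cite{CC}.

\appendix

\section{Proof of Lemma \ref{lem:flow}}\label{app:flow}

Let $F_\alpha(t,x)=-x_\alpha/\ta+H_\alpha(t,x)$, and let $F^\infty(x)$ be the same field with $X^\beta_t$ replaced by $\tau_\beta I_\beta+G_\beta$. The variable $X^\beta_t$ is the sum of $e^{-t/\tau_\beta}\bar V^\beta_0$ and of an independent Gaussian variable whose mean and variance tend to $\tau_\beta I_\beta$ and $v_\beta>0$. By dominated convergence, its density converges pointwise to that of $\tau_\beta I_\beta+G_\beta$, hence in $L^1$ by Scheff\'e's lemma. Since $S_\beta$ and $S'_\beta$ are bounded,
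\begin{equation}\label{eq:c1}
F(t,\cdot)\to F^\infty\quad\text{and}\quad D_xF(t,\cdot)\to DF^\infty\quad\text{uniformly on $\R^P$ as }t\to\infty .
\end{equation}

The translation $\mu_\alpha=x_\alpha+\ta I_\alpha$ turns $\dot x=F^\infty(x)$ into \eqref{eq:rate}. The flow $\psi_t$ of $F^\infty$, for which $Q$ is also forward invariant, thus has a globally attracting, linearly stable equilibrium $x_*$. By linear stability, there are a scalar product, a number $b>0$ and an open ball $U$ around $x_*$ for that scalar product, such that
\[
\langle z,DF^\infty(x)z\rangle\le-b\langle z,z\rangle\qquad\text{for all }x\in U,\ z\in\R^P .
\]
Hence $U$ is forward invariant, and $D\psi_t\to0$ uniformly on $U$. The open sets $\psi_t^{-1}(U)$ increase with $t$ and cover $\R^P$, so one of them contains the compact set $Q$. By the chain rule, $D\psi_t\to0$ uniformly on $Q$. Fix $\theta>0$ such that $\|D\psi_\theta\|\le1/4$ on $Q$.

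By \eqref{eq:c1} and continuous dependence on the vector field, applied to the ODE and to its variational equation, $D\varphi_{s,s+\theta}\to D\psi_\theta$ uniformly on $Q$ as $s\to\infty$. So there is $s_0\geq 0$ such that $\|D\varphi_{s,s+\theta}\|\le1/2$ on $Q$ for all $s\ge s_0$. We also have $\|D\varphi_{s,t}\|\le e^{K(t-s)}$ for all $s\le t$, since $H$ is $K$-Lipschitz and the leak is contracting.

Split $[s,t]$ into its part before $s_0$, then $n$ intervals of length $\theta$, and a remainder shorter than $\theta$. We have $n\ge(t-s-s_0)/\theta-1$. The chain rule and the invariance of $Q$ give
\[
\|D\varphi_{s,t}(x)\|\le e^{K(s_0+\theta)}\,2^{\,1-(t-s-s_0)/\theta},\qquad x\in Q,
\]
which is the claim with $\gamma=(\log2)/\theta$. \qed

\begin{thebibliography}{99}\small

\bibitem{Alekseev} {\sc V.~M. Alekseev}, {\em An estimate for the perturbations of the solutions of ordinary differential equations}, Vestnik Moskov. Univ. Ser. I Mat. Meh., no.~2 (1961), pp.~28--36.

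\bibitem{Amari} {\sc S.~Amari}, {\em Characteristics of random nets of analog neuron-like elements}, IEEE Trans. Systems Man Cybernet., 2 (1972), pp.~643--657.

\bibitem{BBJS} {\sc A.~B\'ejar-L\'opez, A.~Blaustein, P.-E. Jabin, and J.~Soler}, {\em Longtime and chaotic dynamics in microscopic systems with singular interactions}, arXiv:2411.08614, 2024.

\bibitem{CD} {\sc L.-P. Chaintron and A.~Diez}, {\em Propagation of chaos: a review of models, methods and applications, I and II}, Kinet. Relat. Models, 15 (2022).

\bibitem{CC} {\sc S.~Chan-ashing and Q.~Cormier}, {\em Metastable confinement of particle systems near linearly stable McKean--Vlasov equilibria}, arXiv:2610.13655, 2026.

\bibitem{CDFM} {\sc M.~Coghi, J.-D. Deuschel, P.~K. Friz, and M.~Maurelli}, {\em Pathwise McKean--Vlasov theory with additive noise}, Ann. Appl. Probab., 30 (2020); arXiv:1812.11773.

\bibitem{DT} {\sc F.~Delarue and A.~Tse}, {\em Uniform in time weak propagation of chaos on the torus}, arXiv:2104.14973, 2021.

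\bibitem{DMS} {\sc P.~Del Moral and S.~S. Singh}, {\em Backward It\^o--Ventzell and stochastic interpolation formulae}, arXiv:1906.09145, 2019.

\bibitem{DL} {\sc S.~Ditlevsen and E.~L\"ocherbach}, {\em Multi-class oscillating systems of interacting neurons}, Stochastic Process. Appl., 127 (2017), pp.~1840--1869.

\bibitem{Eberle} {\sc A.~Eberle}, {\em Reflection couplings and contraction rates for diffusions}, Probab. Theory Related Fields, 166 (2016), pp.~851--886; arXiv:1305.1233.

\bibitem{JLB} {\sc L.~Journel and P.~Le Bris}, {\em On uniform in time propagation of chaos in metastable cases: the Curie--Weiss model}, arXiv:2502.06429, 2025.

\bibitem{McKean} {\sc H.~P. McKean}, {\em A class of Markov processes associated with nonlinear parabolic equations}, Proc. Natl. Acad. Sci. USA, 56 (1966), pp.~1907--1911.

\bibitem{Sznitman} {\sc A.-S. Sznitman}, {\em Topics in propagation of chaos}, in \'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XIX, Lecture Notes in Math. 1464, Springer, 1991, pp.~165--251.

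\bibitem{Tanaka} {\sc H.~Tanaka}, {\em Limit theorems for certain diffusion processes with interaction}, in Stochastic Analysis (Katata/Kyoto, 1982), North-Holland, 1984, pp.~469--488.

\bibitem{THF} {\sc J.~Touboul, G.~Hermann, and O.~Faugeras}, {\em Noise-induced behaviors in neural mean field dynamics}, SIAM J. Appl. Dyn. Syst., 11 (2012), pp.~49--81. Numbering follows arXiv:1104.5425.

\bibitem{WC} {\sc H.~R. Wilson and J.~D. Cowan}, {\em Excitatory and inhibitory interactions in localized populations of model neurons}, Biophys. J., 12 (1972), pp.~1--24.

\end{thebibliography}

\end{document}
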